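# Hidden Randomness Beyond Least Squares: Optimal Private Linear Sketches for $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy linear sketch $SA+E$ needs less noise for differential privacy when $S$ is kept secret. For least squares this gives accurate private sketches. We determine how much secrecy is worth for the other $\ell_p$ losses. For every $p\in[1,\infty)\setminus\{2\}$, we find the optimal additive error of the sketched objective up to constants, over all sketch sizes and all joint distributions of $(S,E)$. For $\ell_1$ regression with $n$ records, $d$ features, $\varepsilon=1$ and $\delta=n^{-2}$, it is $\Theta(n^{1-1/(d+1)}/\sqrt d)$ when $d\le\ln n$ and $\Theta(n/\sqrt{\ln n})$ when $\ln n\le d\le\sqrt n-1$. In low dimension, a new sparse sketch with decoy rows attains this rate under pure privacy. We also prove a nearly linear lower bound on the excess loss of every convex M-estimator run on a private sketch. Finally, we show that the obstacle is sketch-and-solve itself: with an unrestricted decoder, secret linear sketches can simulate any private mechanism.

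## 1 Introduction

Sensitive data often contain gross errors, and robust regression is the usual remedy. For features $X\in\mathbb R^{n\times d}$ and responses $y\in\mathbb R^n$, $\ell_p$ regression asks for
$$\arg\min_\beta\|X\beta-y\|_p ,$$
and $p=1$ is the standard robust choice. A data owner can serve many analysts at once by publishing a differentially private (DP) sketch $\tilde A=SA+E$ of $A=[X;y]$, on which each analyst runs an ordinary solver.

Das and Dasgupta (2025) observed that the solver does not need $S$, so $S$ may stay secret. They proved lower bounds for public $S$, and showed that hiding $S$ reduces the noise in sparse sketches for both $\ell_2$ and $\ell_1$. Their $\ell_2$ sketch is accurate, while the error of their $\ell_1$ sketch remains large. They attribute this to its importance weights, and leave open both better $\ell_1$ designs and lower bounds for hidden randomness.

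We ask whether the cause lies in the loss: *for which $p$ does a secret sketching matrix make private sketch-and-solve possible, and exactly how much does it gain?*

For $p=2$, a secret Gaussian sketch has an additive error that depends on $n$ only through $\delta$. Our main result (Theorems 4.3 and 5.3) is that for every $p\ne2$ and every constant distortion, the optimal additive error in $\|\tilde Av\|_p$ is
$$\Theta\Big(n^{1/p}\min\Big\{1,\ \frac{\sqrt{\min\{d+1,\ln(1/\delta)\}}}{\varepsilon_{\rm hid}}\Big\}\Big),\qquad \varepsilon_{\rm hid}=(d+p)\big((\varepsilon n)^{1/(d+p)}-1\big).\tag{1}$$
This holds throughout the parameter range (2) below. Releasing the zero matrix has error $n^{1/p}$, and $\varepsilon_{\rm hid}$ decreases to $\ln(\varepsilon n)$ as $d$ grows. Secrecy therefore gains a polynomial factor in fixed dimension, and at most a logarithmic factor once $d\ge\ln n$. The lower bound allows dense sketches, any number of rows, and noise that is correlated with $S$.

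Two further results locate the obstacle. First, an inaccurate objective might still have a good minimiser. Theorem 5.5 excludes this for $\ell_1$ regression: for sketches with at most $n$ rows, every convex M-estimator has additive error $n^{1-O(1/d)}/(d\,\mathrm{polylog}\,n)$ at any constant approximation factor. Second, Theorem 6.1 shows that no such bound holds for sketches of unrestricted size with an arbitrary decoder.

## 2 Related Work

**Private sketches for regression.** Blocki et al. (2012) showed that a secret Gaussian projection provides privacy. Sheffet (2017) applied this to least squares, and Lev et al. (2025; 2026) gave tighter accounting and faster transforms. These results concern $\ell_2$. The closest work is Das and Dasgupta (2025). Their $\ell_1$ lower bound charges a public sketch for the largest entry in each row of $S$, and Lemma 5.2 is its counterpart for secret $S$. We know of no earlier lower bound for secret $\ell_p$ sketches with $p\neq2$ that arises from privacy, and of no earlier private linear $\ell_1$ sketch with error $n^{1-\Omega(1)}$.

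**Sketching without privacy.** Small oblivious sketches exist for $\ell_1$ regression (Sohler and Woodruff, 2011; Munteanu et al., 2023). Testing a linear map on both sparse and dense vectors is a standard way to bound its distortion (Charikar and Sahai, 2002; Wang and Woodruff, 2019). Lemma 5.1 uses this idea.

**Sampling, shuffling and dummy records.** Our high-dimensional upper bound is ordinary amplification by subsampling (Kasiviswanathan et al., 2008), and the new point there is its optimality. Our low-dimensional sketch borrows from the privacy blanket of Balle et al. (2019). It also borrows from Murakami et al. (2025), who obtain pure DP for histograms by combining sampling with geometric numbers of dummies. A linear map cannot round records to histogram cells, so we use random multipliers and overlapping tubes instead. Asi et al. (2024) prove a dimension-dependent rate for single-message shuffled summation. In our model, an output row may mix all the records. Our tests belong to the family of packing arguments (Hardt and Talwar, 2010).

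**Nonlinear summaries.** Private synthetic data in Wasserstein distance (He et al., 2023) attain the fixed-dimension rate in (1) for $p=1$ by nonlinear means. Ghazi et al. (2025) obtain small relative error with additive error polylogarithmic in $n$ for general statistical queries. Our lower bounds are specific to linear sketches.

**Randomized encodings.** Theorem 6.1 adapts the randomized encodings of Ishai and Kushilevitz (2000), in the affine form of Applebaum et al. (2011), to real inputs and to releases of the form $SA+E$.

## 3 Preliminaries

Let $D=d+1$. A dataset is a matrix $A=[X;y]\in\mathbb R^{n\times D}$ whose rows have Euclidean norm at most $1$. A row bound $B$ multiplies all additive errors by $B$. We write $M_j$ for row $j$ of $M$, $\|\cdot\|$ for the Euclidean norm, $\beta_{-1}=[\beta^\top,-1]^\top$, and $\mathrm{OPT}_1=\min_{\|\beta\|_\infty\le1}\|X\beta-y\|_1$.

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(A')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $A,A'$ that differ in one row. If they differ in $m\le1/\varepsilon$ rows, group privacy gives $\mathbb E\,\Gamma(\mathcal M(A))\le e\,\mathbb E\,\Gamma(\mathcal M(A'))+em\delta$ for every $[0,1]$-valued $\Gamma$.

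**Definition 3.1 (Hidden-randomness sketches).** $\mathcal F_{\rm hid}(\varepsilon,\delta)$ consists of the $(\varepsilon,\delta)$-DP mechanisms $A\mapsto\tilde A=SA+E$, where $(S,E)\in\mathbb R^{r\times n}\times\mathbb R^{r\times D}$ has any joint distribution independent of $A$. The number of rows $r$ may be random. Row weights are absorbed into $S$ and $E$.

**Definition 3.2 (Accuracy).** For $\kappa\ge1$ and $\eta>0$, a sketch is $(\kappa,\eta)$-accurate for $\ell_p$ if, for every dataset $A$ and unit vector $v$,
$$\text{(a)}\ \ \Pr\big[\|\tilde Av\|_p\ge\|Av\|_p-\eta\big]\ge\tfrac23,\qquad\text{(b)}\ \ \big(\mathbb E\|\tilde Av\|_p^p\big)^{1/p}\le\kappa\|Av\|_p+\eta .$$

This definition concerns one vector at a time. Our upper bound holds for all $v$ simultaneously.

Set $N=\varepsilon n$, $L=\min\{D,\ln(1/\delta)\}$ and $\sigma_\star=\min\{1,\sqrt L/\varepsilon_{\rm hid}\}$. In Sections 4 and 5.1 we assume
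$$1\le p\le d,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le n^{-2},\qquad N\ge\max\{D^{2p},N_0\}.\tag{2}$$
Here $N_0$ is a large constant, which depends on $(p,\kappa)$ only when $p>2$. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters.

## 4 Private Sparse Sketches for $\ell_p$ Regression

### 4.1 Low Dimension

Suppose that $d+p\le\frac14\ln N$. We perturb each sampled record slightly and conceal it among decoy rows. Since the loss is homogeneous, we may also multiply the record by a secret scalar. This spreads it along a thin tube, so about $\theta^{-d}$ decoys suffice at resolution $\theta$. Covering the whole ball would take $\theta^{-(d+1)}$.

Let $\theta=24N^{-1/(d+p)}\le1$. For each integer $l\ge0$ with $2^{-l}\ge\theta$, take a maximal $\theta$-separated subset of the sphere of radius $2^{-l}$ in $\mathbb R^D$. Let $\mathcal W$ be the union of these sets and the origin. For $w\in\mathcal W$, define the tube
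$$\mathcal T_w=\{\tau w+x:\ \tau\in[0,2],\ \|x\|\le3\theta\}.$$

> **Algorithm 1: Decoy sketch**
>
> **Require:** dataset $A$, exponent $p$, privacy parameter $\varepsilon$.
> 1. Set $K=5\cdot4^D$ and $\lambda=\varepsilon/(4K)$.
> 2. Select each record independently with probability $\lambda$.
> 3. For each selected $i$, form the row $s_iA_i+\xi_i$. Here $s_i$ is uniform on $[0,(p+1)^{1/p}]$ and $\xi_i$ is uniform in the ball of radius $\theta$.
> 4. For each $w\in\mathcal W$, draw $G_w\ge0$ with $\Pr[G_w=k]=2^{-k-1}$, and append $G_w$ uniform points of $\mathcal T_w$.
> 5. Multiply all rows by $\lambda^{-1/p}$ and release them in uniformly random order.

All draws are independent and secret. The decoys are zero rows of $S$ paired with nonzero rows of $E$.

**Lemma 4.1 (Tubes dominate records).** We have $|\mathcal W|\le5D(3/\theta)^d$. For each $\|a\|\le1$ there is a $w\in\mathcal W$ such that the law of $s_ia+\xi_i$ is at most $K$ times the uniform law on $\mathcal T_w$.

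### 4.2 High Dimension

When $d+p>\frac14\ln N$, subsampling suffices.

> **Algorithm 2: Sampled sketch**
>
> **Require:** dataset $A$, exponent $p$, privacy parameters $(\varepsilon,\delta)$.
> 1. If $\sigma_\star=1$, release a zero row and stop. Otherwise set $r=\lceil\sqrt N\rceil$ and $\varepsilon_0=\frac14\ln N$.
> 2. If $L=D$, let $\xi$ have density proportional to $e^{-\varepsilon_0\|x\|/2}$. Otherwise let $\xi\sim\mathcal N(0,16L\varepsilon_0^{-2}I_D)$.
> 3. Release $r$ independent copies of $(n/r)^{1/p}(A_I+\xi)$, where $I$ is uniform on $[n]$.

### 4.3 Privacy and Utility Guarantees

**Lemma 4.2 (Privacy).** Algorithm 1 is $(\varepsilon,0)$-DP and Algorithm 2 is $(\varepsilon,\delta)$-DP.

**Theorem 4.3 (Utility).** Under (2), each algorithm in its range of dimensions satisfies, for every $A$,
$$\Big(\mathbb E\sup_{\|v\|\le1}\big|\,\|\tilde Av\|_p-\|Av\|_p\big|^p\Big)^{1/p}\le C_p\,n^{1/p}\sigma_\star .$$
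In particular, it is $(1,3C_pn^{1/p}\sigma_\star)$-accurate.

The proofs are in Appendix A. As a consequence, minimising $\|\tilde A\beta_{-1}\|_1$ over $\|\beta\|_\infty\le1$ has expected excess loss $O(\sqrt D\,n\sigma_\star)$. For Algorithm 1 this is $O(n(\varepsilon n)^{-1/(d+1)})$.

## 5 Lower Bounds

### 5.1 The Sketched Objective

A row of $S$ with no large entry responds to a random vector mainly through its variance. For $p\neq2$, sparse and dense vectors of equal variance have very different $\ell_p$ norms. An accurate sketch must therefore contain large entries.

**Lemma 5.1 (Accuracy forces large entries).** Let $p\ne2$. There is a $c_1=c_1(p,\kappa)>0$ such that every $(\kappa,\eta)$-accurate sketch with $\eta\le c_1n^{1/p}$ satisfies
$$\Pr\Big[\sum_j\|S_j\|_\infty^p\ge c_1^pn\Big]\ge\frac13 .$$
For $p=1$ one can take $c_1=c/\kappa$.

A large entry $S_{ji}$ tilts output row $j$ towards record $i$, and an observer can search for tilted rows without knowing $S$. For $x\ne0$ and a unit vector $u$, let
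$$\cot(x,u)=\frac{|\langle x,u\rangle|}{\|x-\langle x,u\rangle u\|}\in[0,\infty].$$
Let $\pi_k(t)=\Pr[\cot(x,u)\ge t]$, where $u$ is uniform on the unit sphere of $\mathbb R^{k+1}$.

**Lemma 5.2 (Large entries force noise).** Suppose that a sketch in $\mathcal F_{\rm hid}(\varepsilon,\delta)$ satisfies $\Pr[\sum_j\|S_j\|_\infty^p\ge T]\ge1/3$ and $\mathbb E\sum_j\|E_j\|^p\le\theta^pT$ for some $T,\theta>0$. Then, for all $t\ge0$,
$$\pi_d(t)\le300\Big(N\theta^p\,\pi_d\big(t+\tfrac1{12\theta}\big)+n\delta\Big).$$

**Theorem 5.3 (Lower bound for hidden sketches).** Let $p\ne2$ and assume (2). Every $(\kappa,\eta)$-accurate sketch in $\mathcal F_{\rm hid}(\varepsilon,\delta)$, of any size, has
$$\eta\ge c_{p,\kappa}\,n^{1/p}\sigma_\star .$$
For $p=1$, the bound is $\eta\ge c\,n\sigma_\star/\kappa$.

*Proof sketch.* Accuracy on the zero dataset bounds the noise, so the two lemmas combine. In low dimension we take $t=0$. In high dimension we take $t$ of order $\sqrt{L/d}$. The test then examines rows whose noise is already unusually well aligned with the record, where a small further tilt changes the probability by a large factor. Appendix B has the details. ∎

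### 5.2 The Sketched Solution

We now drop all requirements on the value of the objective. Write $\tilde A=[\tilde X;\tilde y]$.

**Definition 5.4 (Convex solvers).** A convex solver minimises
$$F(\beta)=\sum_j\psi_j(\tilde X_j\beta-\tilde y_j)+\varphi(\beta).$$
Each $\psi_j:\mathbb R\to\mathbb R$ is convex, and $\varphi:\mathbb R^d\to(-\infty,\infty]$ is closed, proper and convex. These functions may depend on $(S,E,\tilde X)$, but not on $\tilde y$. The solver *succeeds* if $F$ has a minimiser and every minimiser satisfies $\|X\beta-y\|_1\le\kappa\,\mathrm{OPT}_1+\eta$.

This covers weighted $\ell_q$, Huber and quantile losses, with convex constraints or penalties.

**Theorem 5.5 (Lower bound for convex solvers).** Let $d\ge2$, $n\ge Cd$, $\varepsilon\le1$ and $\delta\le n^{-2}$. Suppose that a sketch in $\mathcal F_{\rm hid}(\varepsilon,\delta)$ has at most $r$ rows, and that a convex solver succeeds on it with probability at least $2/3$ for every dataset. Then
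$$\eta\ \ge\ \frac{c\,n}{\kappa\,d\,\ln^{3/2}(nr)}\,(nr^3)^{-1/(d-1)} .$$

*Proof sketch.* The hard instance has a weak signal in every record and larger outliers in a few. Spread-out rows of $S$ collect many outliers, while rows with a large entry must carry privacy noise. In both cases $\tilde X_j$ is much larger than the signal in $\tilde y_j$. A convex-order argument then shows that the minimiser cannot follow the true coefficients. The full proof is in Appendix B. ∎

## 6 Hidden Randomness with an Arbitrary Decoder

Both lower bounds restrict how the sketch is used. The next result shows that some restriction is necessary.

**Theorem 6.1 (Simulation).** Let $\mathcal M$ be an $(\varepsilon,\delta)$-DP mechanism with finite range, and let $\gamma>0$. There exist

- a random, data-independent map $\mathrm{rd}$ of the unit ball into itself that moves no point by more than $\gamma$,
- a sketch in $\mathcal F_{\rm hid}(\varepsilon,\delta+(1+e^\varepsilon)\gamma)$, and
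- a decoder,

such that for every $A$ the decoded sketch is within total variation distance $\gamma$ of $\mathcal M(\mathrm{rd}(A))$. Here $\mathrm{rd}$ acts on each row.

The proof is in Appendix C. For example, the exponential mechanism on a grid of coefficients yields a secret linear sketch from which $\ell_1$ regression can be decoded with excess loss $\mathrm{poly}(d)\ln(n)/\varepsilon$. This sketch is enormous, and is meant only to delimit the possible lower bounds.

## 7 Results and Discussion

Table 1 evaluates (1) for $p=1$, $\varepsilon=1$ and constant $\kappa$, within the range (2).

| Dimension | Privacy | Optimal additive error |
|---|---|---|
| $d\le\ln n$ | $0\le\delta\le n^{-2}$ | $\Theta(n^{1-1/(d+1)}/\sqrt d)$ |
| $d\ge\ln n$ | $\delta=n^{-2}$ | $\Theta(n/\sqrt{\ln n})$ |
| $\ln n\le d\le\ln^2n$ | $\delta=0$ | $\Theta(n\sqrt d/\ln n)$ |
| $d\ge\ln^2n$ | $\delta\le e^{-\ln^2n}$ | $\Theta(n)$ |

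*Table 1: Optimal error of hidden $\ell_1$ sketches.*

**Public sketches.** Das and Dasgupta (2025) prove that a public sketch has $\mathbb E_E\|Ev\|_1\ge\frac{2(1-\delta)}{e^\varepsilon+1}\sum_j\|S_j\|_\infty$ for unit $v$. With Lemma 5.1, this gives $\eta=\Omega(n/\kappa)$ for every public sketch. The ratio between $n$ and an entry of Table 1 is therefore the gain from secrecy. In the last row the gain is only a constant.

**The hidden multi-level sketch.** Their hidden $\ell_1$ sketch has error $\Omega(n/\sqrt{\ln r})$ in every dimension. To see this, let $\sigma$ be its Gaussian noise level, and consider the event that some unweighted entry of the first column is at least $1$. This event has probability at most $re^{-1/(2\sigma^2)}$ on the zero dataset, and at least $1/2$ after one record is changed to $e_1$. Privacy forces $\sigma=\Omega(1/\sqrt{\ln r})$, and the uniform level has total weight $n$. For $r\le n$ and fixed $d$, Algorithm 1 improves on this by a polynomial factor.

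**Least squares.** The Gaussian sketch of Sheffet (2017), with $O(d)$ rows, has constant distortion and $\eta^2=O((\sqrt{d\ln(1/\delta)}+\ln(1/\delta))/\varepsilon)$. Thus $p=2$ is the only exponent in $[1,\infty)$ at which the error avoids polynomial growth in $n$. Our proof uses $p\ne2$ only in Lemma 5.1.

## 8 Conclusion

We determined the optimal error of private linear sketches with secret randomness for every $\ell_p$ objective with $p\in[1,\infty)\setminus\{2\}$. Three questions remain. We have not shown that the dependence on $\kappa$ is optimal. Theorem 5.5 does not match Algorithm 1 in the coefficient of $1/d$ in the exponent. We also do not know how accurate a small sketch with a nonconvex decoder can be.

## A Proofs for Section 4

We use two standard inequalities in the appendices. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{3}$$
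For independent random vectors $Y_i$,
$$\mathbb E\sup_{\|v\|\le1}\Big|\sum_i\big(|\langle Y_i,v\rangle|^p-\mathbb E|\langle Y_i,v\rangle|^p\big)\Big|\le4p\Big(\sum_i\mathbb E\|Y_i\|^{2p}\Big)^{1/2}.\tag{4}$$
To obtain (4), note that $|\langle Y_i,v\rangle|^p$ is a $1$-Lipschitz function of $p\|Y_i\|^{p-1}\langle Y_i,v\rangle$ on the relevant range, and vanishes at $0$. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the left side by $4p\,\mathbb E\|\sum_i\pm\|Y_i\|^{p-1}Y_i\|$, with independent random signs. Cauchy–Schwarz then gives (4).

**Proof of Lemma 4.1.** Consider a $\theta$-separated subset of the sphere of radius $\rho\ge\theta$. The balls of radius $\theta/2$ around its points are disjoint and lie in a shell. The number of points is therefore at most
$$(2\rho/\theta+1)^D-(2\rho/\theta-1)^D\le2D(3\rho/\theta)^d .$$
Summing over $\rho=2^{-l}$ and adding the origin bounds $|\mathcal W|$.

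For $a\ne0$, choose $b\in[1,2)$ such that $\|ba\|=2^{-l}$ for an integer $l\ge0$. Choose $w\in\mathcal W$ within distance $\theta$ of $ba$, on the same sphere if $2^{-l}\ge\theta$ and equal to $0$ otherwise. For $a=0$ take $b=1$ and $w=0$. In all cases $\|w\|\le2\|a\|$. Since $0\le s_i\le2$,
$$s_ia+\xi_i=(s_i/b)w+(s_i/b)(ba-w)+\xi_i\in\mathcal T_w .$$

Let $V$ be the volume of a ball of radius $\theta$. For each $x$, the set $\{s:\|x-sa\|\le\theta\}$ has length at most $2\theta/\|a\|$, and $s_i$ has density at most $1$. Hence $s_ia+\xi_i$ has density at most $\min\{1,2\theta/\|a\|\}/V$.

The tube is covered by at most $1+2\|a\|/\theta$ balls of radius $4\theta$, so its volume is at most $4^D(1+2\|a\|/\theta)V$. The product of the density bound and the volume bound is at most $5\cdot4^D=K$. ∎

**Proof of Lemma 4.2.** The release of Algorithm 1 is a post-processing of its multiset of unscaled rows. Fix all records except one, whose value is $a$. Let $R$ be the law of the multiset when this record is not selected, and $R_a$ its law when the record is selected.

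Take $w$ from Lemma 4.1, and let $R_w^+$ be obtained from $R$ by adding one uniform point of $\mathcal T_w$. Then $R_a\le KR_w^+$. Since $\Pr[G_w+1=k]\le2\Pr[G_w=k]$ for all $k$, we also have $R_w^+\le2R$. The law $P_a=(1-\lambda)R+\lambda R_a$ of the multiset thus satisfies
$$(1-\lambda)R\le P_a\le(1-\lambda+2K\lambda)R .$$
The measure $R$ does not depend on $a$, and $2K\lambda/(1-\lambda)\le\varepsilon$. Hence $P_a\le e^\varepsilon P_{a'}$ for all $a,a'$.

For Algorithm 2, let $f_a$ be the law of $a+\xi$. We claim that $f_a(\mathcal E)\le e^{\varepsilon_0}f_b(\mathcal E)+\delta$ whenever $\|a\|,\|b\|\le1$. For the first noise law this follows from the triangle inequality. For the second, the privacy loss is $\mathcal N(\mu,2\mu)$ with $\mu\le\varepsilon_0^2/(8L)$. It exceeds $\mu+2\sqrt{\mu L}$ with probability at most $e^{-L}=\delta$, and this threshold is at most $\varepsilon_0$ because $L\ge2\ln n\ge\varepsilon_0$.

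Let $P,P'$ be the laws of one unscaled output row on neighbouring datasets, and let $a$ be the differing record of the first. Since $P'$ is an average of laws $f_b$,
$$P(\mathcal E)\le P'(\mathcal E)+f_a(\mathcal E)/n\le(1+e^{\varepsilon_0}/n)P'(\mathcal E)+\delta/n .$$
Basic composition over the $r$ rows gives parameters $re^{\varepsilon_0}/n\le2N^{3/4}/n\le\varepsilon$ and $r\delta/n\le\delta$. ∎

**Proof of Theorem 4.3.** A zero release has error at most $n^{1/p}$, which handles the first line of Algorithm 2. Otherwise, let $\bar r$ be the expected number of sampled rows, so that both algorithms scale by $(n/\bar r)^{1/p}$. In both, $\xi$ is rotation invariant and $\mathbb E\|\xi\|^{2p}\le\theta^{2p}$. For Algorithm 2 this holds with $\theta=C_p\sqrt{DL}/\ln N$, by the moments of the gamma and chi distributions. Rotation invariance gives $\mathbb E|\langle\xi,v\rangle|^p\le C_p\theta^pD^{-p/2}$ for $\|v\|\le1$.

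Both algorithms satisfy $\mathbb E\|SAv\|_p^p=\|Av\|_p^p$, where for Algorithm 1 we use $\mathbb Es_i^p=1$. By (4) and the inequality $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$,
$$\mathbb E\sup_v\big|\|SAv\|_p-\|Av\|_p\big|^p\le C_pn\bar r^{-1/2}.$$
Decoys have norm at most $5$ before scaling, and $\mathbb EG_w=1$. Applying (4) to the noise vectors, with $\mathcal W=\emptyset$ for Algorithm 2, gives
$$\mathbb E\sup_v\|Ev\|_p^p\le C_pn\big(\theta^pD^{-p/2}+\theta^p\bar r^{-1/2}+|\mathcal W|/\bar r\big).$$
By the triangle inequality, it suffices to bound both right sides by $C_pn\sigma_\star^p$.

*Algorithm 1.* Here $L=D$ and $d+p\le2D$, so $\theta/\sqrt D\le48\sigma_\star$. Since $\bar r=N/(20\cdot4^D)$, Lemma 4.1 and the choice of $\theta$ give
$$|\mathcal W|/\bar r\le400D\,12^d\theta^{-d}/N\le400D\,2^{-d}\theta^p\le C_p\theta^pD^{-p/2}.$$
As $\theta\le1$, it remains to check that $\bar r^{-1/2}\le C_pN^{-p/(d+p)}D^{-p/2}$. If $d\le4p$, this follows from $\bar r\ge c_pN$ and $p/(d+p)\le1/2$. If $d>4p$, it follows from $\bar r\ge\sqrt N/20$, $p/(d+p)<1/5$ and $D\le\ln N$.

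*Algorithm 2.* The function $x(N^{1/x}-1)$ is decreasing, so $\varepsilon_{\rm hid}\le14\ln N$ and $\theta/\sqrt D\le C_p\sigma_\star$. Moreover $\bar r\ge\sqrt N\ge D^p$, and $\bar r^{-1/2}\le N^{-1/4}\le C_p(\ln N)^{-p}\le C_p'\sigma_\star^p$.

The final claim of the theorem follows from Markov's and Minkowski's inequalities. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** For $q\in(0,1]$, let $z\in\{0,\pm1\}^n$ have independent symmetric entries, each nonzero with probability $q$. Define the following functions of $S$:
$$R_q=(\mathbb E_z\|Sz\|_p^p)^{1/p},\qquad Q_2=\Big(\sum_j\|S_j\|^p\Big)^{1/p},\qquad Q_\infty=\Big(\sum_j\|S_j\|_\infty^p\Big)^{1/p}.$$
We apply Definition 3.2 to $A=zv^\top$ for a fixed unit vector $v$. Symmetry of $z$, convexity and (b) give $\mathbb ER_q^p\le\mathbb E\|Sz+Ev\|_p^p\le(\kappa(qn)^{1/p}+\eta)^p$. Hence
$$\Pr\big[R_q\le10(\kappa(qn)^{1/p}+\eta)\big]\ge0.9.\tag{5}$$

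Suppose that $qn\ge200$ and $\eta\le(qn)^{1/p}/44$. By Chebyshev's inequality, $\|z\|_p\ge(qn)^{1/p}/2$ except with probability $1/50$. By Markov's inequality, each of $\|Sz\|_p\le10R_q$ and $\|Ev\|_p\le10\eta$ fails with probability at most $1/10$. The latter uses (b) at $A=0$. On these events and the event in (a), we have $10R_q\ge(qn)^{1/p}/2-11\eta$. Therefore
$$\Pr\big[R_q\ge(qn)^{1/p}/40\big]\ge0.44.\tag{6}$$

*Case $p<2$.* Jensen's inequality gives $R_1\le Q_2$. Fix a row $s$ and put $V=q\|s\|^2$. If $\|s\|_\infty^2\le V$, then $\mathbb E\langle s,z\rangle^4\le3V^2+V\|s\|_\infty^2\le4V^2$, and (3) gives $\mathbb E|\langle s,z\rangle|\ge\sqrt V/2$. So every row satisfies $\sqrt V\le2(\mathbb E|\langle s,z\rangle|^p)^{1/p}+\|s\|_\infty$. By Minkowski's inequality, $\sqrt q\,Q_2\le2R_q+Q_\infty$.

Choose $q$ with $q^{1/p-1/2}=1/(1600\kappa)$. We use (6) at density $1$ and (5) at density $q$. With probability at least $1/3$,
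$$Q_\infty\ge\sqrt q\,n^{1/p}/40-20\kappa(qn)^{1/p}-20\eta=\sqrt q\,n^{1/p}/80-20\eta .$$
The claim follows with $c_1=\sqrt q/1680$, which equals $c/\kappa$ for $p=1$.

*Case $p>2$.* Now $R_1\ge Q_2$. Rosenthal's inequality states that $\mathbb E|\langle s,z\rangle|^p\le C_p(V^{p/2}+q\|s\|_p^p)$. Since $q\|s\|_p^p\le V\|s\|_\infty^{p-2}\le\max\{\sqrt V,\|s\|_\infty\}^p$, we obtain $R_q\le C_p'(\sqrt q\,Q_2+Q_\infty)$.

We use (6) at density $q$ and (5) at density $1$. With probability at least $1/3$,
$$Q_\infty\ge\Big(\frac{q^{1/p}}{40C'_p}-11\kappa\sqrt q\Big)n^{1/p}.$$
Fix $q=q(p,\kappa)$ small enough that the bracket is positive. Let $c_1$ be the smaller of the bracket and $q^{1/p}/44$, and take $N_0\ge200/q$. ∎

**Proof of Lemma 5.2.** Let $h=1/(12\theta)$. By Markov's inequality, the event
$$\mathcal G=\Big\{\sum_j\|S_j\|_\infty^p\ge T,\ \ \sum_j\|E_j\|^p\le6\theta^pT\Big\}$$
has probability at least $1/6$. Let $J=\{j:\|S_j\|_\infty>h\|E_j\|\}$. On $\mathcal G$, the rows outside $J$ contribute at most $6T/12^p\le T/2$ to the first sum. We can therefore choose weights $0\le\omega_j\le\|S_j\|_\infty^p$, for $j\in J$, that sum to $T/2$.

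Let $m=\lfloor1/\varepsilon\rfloor$. Independently of $(S,E)$, draw a uniform unit vector $u\in\mathbb R^D$, and a vector $\zeta\in\{0,\pm1\}^n$ with uniformly random support of size $m$ and independent signs. The dataset $\zeta u^\top$ differs from the zero dataset in $m$ rows. Define the test
$$\Gamma_u(M)=\min\Big\{1,\ \frac2T\sum_{j:M_j\ne0}\|M_j\|^p\,\mathbf 1\{\cot(M_j,u)\ge t+h\}\Big\}.$$
On the zero dataset the release is $E$, which is independent of $u$. Hence $\mathbb E\,\Gamma_u(E)\le2\theta^p\pi_d(t+h)$.

On $\zeta u^\top$ the release has rows $M_j=E_j+(S_j\zeta)u^\top$. Fix $(S,E)\in\mathcal G$ and $j\in J$. Let $\mathcal E_j$ be the event that both of the following hold:

1. $E_j=0$ or $\cot(E_j,u)\ge t$.
2. $|S_j\zeta|\ge\|S_j\|_\infty$ and $(S_j\zeta)\langle E_j,u\rangle\ge0$.

The first condition has probability at least $\pi_d(t)$. Given $u$, the second has probability at least $m/(4n)$. Indeed, the position of a largest entry of $S_j$ lies in the support with probability $m/n$. Its term has the required sign with probability $1/2$, and the sum of the other terms is symmetric and independent of that sign.

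On $\mathcal E_j$, the component of the row along $u$ grows in absolute value by at least $\|S_j\|_\infty>h\|E_j\|$, while the orthogonal component is unchanged. Thus $\cot(M_j,u)\ge t+h$ and $\|M_j\|^p\ge\omega_j$. It follows that $\Gamma_u(M)\ge\frac2T\sum_{j\in J}\omega_j\mathbf 1\{\mathcal E_j\}$, because this sum is at most $1$.

We apply group privacy for each fixed $(\zeta,u)$ and average:
$$\frac m{24n}\pi_d(t)\le\mathbb E\,\Gamma_u(M)\le2e\theta^p\pi_d(t+h)+em\delta .$$
The lemma follows from $n/m\le2N$. ∎

**Lemma B.1 (Spherical caps).** For $k\ge1$, the function $\pi_k(t)(1+t^2)^{k/2}$ is non-increasing in $t\ge0$ and takes values in $[1/(2\sqrt k),1]$.

*Proof.* Let $W_k=\int_0^{\pi/2}\sin^k x\,dx$. The sine of the angle between $x$ and $u$ has density $y^{k-1}(1-y^2)^{-1/2}/W_{k-1}$. With $s=(1+t^2)^{-1/2}$,
$$\pi_k(t)s^{-k}=\frac1{W_{k-1}}\int_0^1\frac{y^{k-1}\,dy}{\sqrt{1-s^2y^2}} .$$
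This increases with $s$, equals $1$ at $s=1$, and is at least $1/(kW_{k-1})$. The Wallis relations $kW_{k-1}W_k=\pi/2$ and $W_k\ge W_{k-1}/2$ give $kW_{k-1}\le\sqrt{\pi k}$. ∎

**Proof of Theorem 5.3.** We may assume $\eta\le c_1n^{1/p}$, since $\sigma_\star\le1$. By (3), a uniform unit vector $u$ satisfies $\mathbb E|\langle x,u\rangle|\ge\|x\|/(2\sqrt D)$. Averaging (b) at $A=0$ over $v=u$ gives $\mathbb E\sum_j\|E_j\|^p\le(2\sqrt D\eta)^p$. By Lemma 5.1, we can apply Lemma 5.2 with
$$T=c_1^pn,\qquad\theta=\frac{2\sqrt D\,\eta}{c_1n^{1/p}}\le2\sqrt D .$$
It suffices to prove that $\theta\ge c\sqrt{DL}/\varepsilon_{\rm hid}$. Again write $h=1/(12\theta)$.

*Case $d+p\le\ln N$.* Take $t=0$. Lemma B.1 gives $\pi_d(h)\le(12\theta)^d$, and $300n\delta\le1/2$ for large $N_0$. Hence $(12\theta)^{d+p}\ge1/(600N)$, so $\theta\ge cN^{-1/(d+p)}$. In this case $\varepsilon_{\rm hid}\ge\frac12DN^{1/(d+p)}$, and the claim follows from $L\le D$.

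*Case $d+p>\ln N$.* Take $t=\sqrt{L/(4d)}\le1$. Lemma B.1 gives
$$\pi_d(t)\ge e^{-L/8}/(2\sqrt d)\ge\delta^{1/8}/(2\sqrt n).$$
Since $\delta\le n^{-2}$, we have $n\delta\le\delta^{1/8}n^{-3/4}$. Thus $300n\delta\le\pi_d(t)/2$ for large $N_0$. Lemmas 5.2 and B.1 now give
$$\frac1{600N\theta^p}\le\frac{\pi_d(t+h)}{\pi_d(t)}\le\Big(\frac{1+t^2}{1+(t+h)^2}\Big)^{d/2}\le(1+th)^{-d/2}.$$
Because $\theta^p\le D^{2p}\le N$, we obtain $1+th\le N^{6/d}$. Also $d\ge(d+p)/2>\frac12\ln N$, so $th\le C(\ln N)/d$. Therefore $\theta\ge c\sqrt{DL}/\ln N$. Since $\varepsilon_{\rm hid}\ge\ln N$, the claim follows. ∎

The proof of Theorem 5.5 needs two more lemmas.

**Lemma B.2 (Every row is noisy).** Under the hypotheses of Theorem 5.5, let $\theta=\frac14(600nr)^{-1/(d-1)}$. If the rows of $X$ have norm at most $1/2$, then with probability at least $0.99$ we have $\|\tilde X_j\|\ge\theta\|S_j\|_\infty$ for all $j$.

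*Proof.* The matrix $\tilde X$ does not depend on $y$, so take $y=0$. Let $u\in\mathbb R^d$ be a uniform unit vector, and let $X^{(i)}=X+\frac12e_iu^\top$. Let $\mathcal E$ be the event that the released features contain a nonzero row $x$ with $\cot(x,u)\ge1/(4\theta)$.

By Lemma B.1, $\mathcal E$ has probability at most $r(4\theta)^{d-1}=1/(600n)$ on $X$. By privacy, it has probability at most $e/(600n)+\delta$ on each $X^{(i)}$.

Use the same $(S,E,u)$ for all these datasets. If $\|\tilde X_j\|<\theta|S_{ji}|$, then the row $\tilde X_j+\frac12S_{ji}u^\top$ has cotangent at least $(1/2-\theta)/\theta\ge1/(4\theta)$, so $\mathcal E$ occurs on $X^{(i)}$. A union bound over $i$ bounds the failure probability by $e/600+n\delta\le0.01$. ∎

**Lemma B.3 (Attenuation).** Fix $\tilde X$, a vector $y^0$, and functions $\psi_j,\varphi$ as in Definition 5.4. Let $w$ be a random vector with $|w_j|\le b_j$, and let
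$$F_w(\beta)=\sum_j\psi_j(\tilde X_j\beta-y^0_j-w_j)+\varphi(\beta).$$
Let $\hat\beta$ be a bounded random minimiser of $F_w$ with mean $\bar\beta$. If $\mathbb E|\tilde X_j(\hat\beta-\bar\beta)|\ge8b_j$ for all $j$, then $\bar\beta$ minimises $F_w$ almost surely.

*Proof.* Fix $j$, and put $U=\tilde X_j(\hat\beta-\bar\beta)$ and $V=\tilde X_j\bar\beta-y^0_j-w_j$. Then $\mathbb EU=0$, $\mathbb EU_+\ge4b_j$, and $V$ lies in a fixed interval $I$ of length $2b_j$. We claim that $\mathbb E(U+V-t)_+\ge\mathbb E(V-t)_+$ for all $t$.

- If $t$ is to the right of $I$, the right side is $0$.
- If $t$ is to the left of $I$, the right side equals $\mathbb E(U+V-t)$.
- If $t\in I$, the left side is at least $\mathbb EU_+-2b_j\ge2b_j$, and the right side is at most $2b_j$.

On a bounded interval, $\psi_j$ is an affine function plus a nonnegative mixture of the functions $(\cdot-t)_+$. Since $U+V$ and $V$ have equal means, $\mathbb E\psi_j(U+V)\ge\mathbb E\psi_j(V)$. Summing over $j$ and applying Jensen's inequality to $\varphi$ gives $\mathbb EF_w(\hat\beta)\ge\mathbb EF_w(\bar\beta)$.

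The left side is finite, by comparison with any fixed point of the domain of $\varphi$. Since $F_w(\hat\beta)\le F_w(\bar\beta)$ pointwise, equality holds almost surely. ∎

**Proof of Theorem 5.5.** Take $\theta$ from Lemma B.2. For a small absolute constant $c_2$, set
$$\Lambda=\ln(200nr),\quad\gamma=\tfrac12(100r)^{-1/d},\quad\rho=\frac\theta{3\sqrt\Lambda},\quad\sqrt q=\frac{c_2\gamma}{\kappa\sqrt{d\Lambda}},\quad\mu=\frac{\gamma\rho\sqrt q}{384\sqrt\Lambda}.$$
Let $X^0$ have independent uniform entries $\pm\mu/\sqrt d$. Let $Z$ have independent rows $\chi_i\rho\,\xi_i/\sqrt d$, where $\chi_i\sim\mathrm{Bernoulli}(q)$ and $\xi_i\sim\mathcal N(0,I_d)$. Let $\beta^*$ be uniform on $[-1,1]^d$. The instance is
$$X=X^0+Z,\qquad y=X^0\beta^* .$$
The following five events hold together with probability at least $0.9$.

(i) *$\|X_i\|\le1/2$ and $|y_i|\le1/2$ for all $i$.* Gaussian concentration gives $\|Z_i\|\le3\rho\sqrt\Lambda\le1/4$, and Hoeffding's inequality gives $|y_i|\le\mu\sqrt{2\Lambda}$. The failure probability is at most $3ne^{-\Lambda}$.

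(ii) *$\|X\beta-y\|_1\ge\mu n\|\beta-\beta^*\|/(8\sqrt d)$ for all $\beta$.* Keep only the rows with $\chi_i=0$, and let $Y_i=(1-\chi_i)X_i^0/\mu$. By (3), $\sum_i\mathbb E|\langle Y_i,v\rangle|\ge n/(4\sqrt d)$ for unit $v$. By (4) and Markov's inequality, the uniform deviation is at most $400\sqrt n\le n/(8\sqrt d)$, except with probability $0.01$.

(iii) *$\mathrm{OPT}_1\le100q\rho n$.* We have $\mathrm{OPT}_1\le\|Z\beta^*\|_1$, whose mean is at most $q\rho n$. The failure probability is at most $0.01$.

(iv) *$|S_jy|\le\mu\sqrt{2\Lambda}\,\|S_j\|$ for all $j$.* This is Hoeffding's inequality in the signs of $X^0$. The failure probability is at most $2re^{-\Lambda}$.

(v) *$\|\tilde X_j\|\ge\frac12\gamma\rho\sqrt q\,\|S_j\|$ for all $j$.* For rows with $q\|S_j\|^2\le8\Lambda\|S_j\|_\infty^2$, this follows from (i) and Lemma B.2, which fails with probability at most $0.01$. For any other row, let $V_j=\sum_i\chi_iS_{ji}^2$. The Chernoff bound gives $V_j\ge q\|S_j\|^2/2$ except with probability $e^{-\Lambda}$. Given everything but the $\xi_i$, the row $\tilde X_j$ is Gaussian with covariance $\rho^2V_jI_d/d$. Multiplying its maximum density by the volume of a ball gives $\Pr[\|\tilde X_j\|<\gamma\rho\sqrt{V_j}]\le(\sqrt e\,\gamma)^d\le1/(100r)$. We take a union bound over $j$.

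By (iv) and (v), $|S_jy|\le b_j:=\|\tilde X_j\|/128$ for all $j$.

Suppose, for a contradiction, that $\eta\le\mu n/(256\sqrt d)$. For small enough $c_2$, we also have $100\kappa q\rho n\le\mu n/(256\sqrt d)$. When the solver succeeds, (ii) and (iii) then place every minimiser within distance $1/16$ of $\beta^*$.

The five events and success occur together with probability at least $1/2$. Fix $(S,E,X^0,Z)$ so that they occur for a set $G$ of values of $\beta^*$ of probability at least $1/2$. This fixes $\tilde X$, the $\psi_j$ and $\varphi$. From now on, $\beta^*$ is uniform on $G$ and $\hat\beta$ is the minimiser of least norm.

Hyperplane sections of a cube of side $1$ have volume at most $\sqrt2$ (Ball, 1986). For every unit $x$, the variable $\langle x,\beta^*\rangle$ therefore has density at most $2$ after conditioning on $G$. Hence
$$\mathbb E|\langle x,\beta^*\rangle-t|\ge1/8\quad\text{for all }t\in\mathbb R.\tag{7}$$
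It follows that $\mathbb E|\tilde X_j(\hat\beta-\bar\beta)|\ge\|\tilde X_j\|/16=8b_j$.

Apply Lemma B.3 with $w=Sy$ and with $y^0$ the last column of $E$. It shows that $\bar\beta$ is a minimiser for almost every $\beta^*\in G$. Then $\|\beta^*-\bar\beta\|\le1/16$ almost surely, which contradicts (7). We conclude that
$$\eta>\frac{\mu n}{256\sqrt d}=\frac{c\,\gamma^2\theta\,n}{\kappa d\Lambda^{3/2}} .$$
The theorem follows from $\gamma^2\theta\ge c(nr^3)^{-1/(d-1)}$. ∎

## C Proofs for Section 6

**Proof of Theorem 6.1.** Let $x=\mathrm{vec}(A)\in[-1,1]^k$, where $k=nD$. We say that $Y(x)$ *encodes* $W(x)$ if each can be obtained from the other by a data-independent randomized map, up to a small total variation error that is uniform in $x$. We build three successive encodings. In each step, the parameters are chosen to make the error at most $\gamma/3$.

*Step 1: a polynomial.* Let $M$ be a large integer. Take a grid of mesh $h=\gamma/\sqrt D$, and shift all its coordinates by the same uniformly random element of $\{0,h/M,\dots,(M-1)h/M\}$. Let $\mathrm{rd}$ send the intersection of each cell with the unit ball to a fixed point of that intersection. Then $W(x)=\mathcal M(\mathrm{rd}(A))$ is $(\varepsilon,\delta)$-DP.

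Label the outputs by integers. There are finitely many shifts and rounded datasets. So $W(x)$ has the law of $f(x)$, where $f$ is drawn from a finite set of functions, each constant on the cells of its grid.

Each such $f$ is continuous on the compact set of datasets whose coordinates all lie at distance at least $h/(3M)$ from the grid boundaries. By the Stone–Weierstrass theorem, some polynomial $P_f$ is within $1/M$ of $f$ on this set. Any fixed $x$ belongs to the set with probability at least $1-k/M$.

Let $P=P_f+Z$, with $Z$ uniform on $[-1/4,1/4]$. Then $P(x)$ is within total variation distance $(k+2)/M$ of $W(x)+Z$. Rounding to the nearest integer removes $Z$, so $P(x)$ encodes $W(x)$. The polynomial $P$ has bounded coefficients, and its degree is at most some fixed $m\ge1$.

*Step 2: an affine map.* Let $R$ be uniform on $[-M',M']^k$. Let $H_1,\dots,H_k$ be polynomials of degree at most $m-1$ in $t\in\mathbb R^k$, with independent $\mathcal N(0,\tau^2)$ coefficients. Output $u=x+R$ and the coefficients of
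$$Q(t)=P(t-R)+\sum_l(t_l-u_l)H_l(t).$$
For fixed $(P,R,H)$, this output is affine in $x$. It determines $P(x)=Q(u)$.

Conversely, Taylor expansion at $u$ gives $P(t-R)=P(x)+\sum_l(t_l-u_l)H_l^0(t)$. The $H_l^0$ have degree at most $m-1$, and their coefficients are bounded independently of $\tau$. As $\tau\to\infty$, the law of $H+H^0$ approaches that of $H$, uniformly in $(x,P,R)$. Also, $u$ is independent of $P$ and is within total variation distance $k/M'$ of $R$.

Choose $M'$ large, and then $\tau$ large. The output can then be simulated from $P(x)$ alone, as the pair consisting of $R$ and $P(x)+\sum_l(t_l-R_l)H_l(t)$.

*Step 3: the form $SA+E$.* Each coordinate of the output of Step 2 can be written as $\alpha=\mathrm{tr}(S'A)+b$, where $S'\in\mathbb R^{D\times n}$ and $b\in\mathbb R$ are random and independent of the data. For each coordinate, release the block
$$S'A+(b/D)I_D+\tau'G,$$
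where $G$ is a fresh standard Gaussian on the space of traceless $D\times D$ matrices. The trace of the block is $\alpha$.

Given $(S',b)$, the block is within total variation distance $\min\{1,\sqrt n\|S'\|_F/\tau'\}$ of $(\alpha/D)I_D+\tau'G$. By dominated convergence, the expected sum of these distances tends to $0$ as $\tau'\to\infty$, uniformly in $A$. The stacked blocks have the form $SA+E$ and encode the output of Step 2.

Composing the three steps gives the decoder. It also shows that the release is within total variation distance $\gamma$ of a post-processing of $W(x)$. The release is therefore $(\varepsilon,\delta+(1+e^\varepsilon)\gamma)$-DP. ∎
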